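# One Plausible Path Is as Hard as the Whole Policy: Limits of HDP(i) for Planning with Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The HDP(i) algorithm of Bonet and Geffner approximates optimal planning by computing an admissible value function that is consistent only over the plausible states. When each action has one plausible outcome, the states that HDP(0) must make consistent form a single path. In this paper, we show that this relaxation does not lower the worst-case complexity class of propositional planning, whatever algorithm is used. For every fixed surprise probability $p\le 1/3$ and every fixed tolerance $\epsilon$, finding the first greedy action of *any* such value function is EXP-hard when costs are written in binary. This holds even if all plausible trajectories have polynomial length. With a polynomial horizon and uniform, polynomially bounded costs, the task is PSPACE-hard. Both bounds are tight. If surprise probabilities may vary across actions, PSPACE-hardness persists with unit costs, any fixed $\epsilon<1$, and values that overestimate by any constant factor. In contrast, once the state records whether a surprise has occurred, problems with short plausible trajectories can be handled in polynomial time with an NP oracle.

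## 1 Introduction

Heuristic search solves a Markov Decision Process by raising a lower bound $V$ until its Bellman residuals are small over the states that the greedy policy can reach. There may be exponentially many such states. Bonet and Geffner [2003] therefore proposed HDP(i), which requires small residuals only over the states reachable with a degree of surprise of at most $i$. They reported large savings in time and memory on racetrack problems, and left a fuller assessment of the method open.

We ask how far these savings can be pushed. The most favorable case is the one in which every action has a single nominal outcome and every sequence of nominal outcomes reaches the goal in polynomially many steps. The termination test of HDP(0) then involves one short path and its neighbors. Deterministic planning with short plans is in NP, while probabilistic planning is EXP-complete [Littman, 1997]. It is natural to hope that a better algorithm could meet the specification of HDP(0) with a few calls to a classical planner.

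We show that the task is instead EXP-hard, for STRIPS actions with at most two outcomes and with costs written in binary (Theorem 1). The result is about the specification and not about a particular order of updates. It covers every algorithm that returns an admissible function consistent along its own nominal path, and it gives an unconditional time lower bound of the form $2^{n^{\Omega(1)}}$. For polynomial horizons the task is PSPACE-hard. If actions may have different surprise probabilities, this remains true with unit costs and inflated values (Theorem 2).

The reason is that a greedy choice on the path compares the values of surprising outcomes, which lie off the path. A sequence of such choices can run a program that reads $V$ at states of its choosing. If the program finds an inconsistent state, it can make that state the next one on the path. A function that is consistent along the path must therefore pass the program's audit. Using ideas from interactive proofs, we design a short audit that can be passed only by knowing the outcome of an exponentially long computation.

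The argument needs a state to have the same value whether it is reached nominally or by surprise. Theorem 3 shows that this sharing is the source of the hardness.

## 2 Preliminaries

### 2.1 Model

A *problem* consists of a set of Boolean variables, an initial state $s_0$, a goal variable, and a set of actions. An action has a conjunction of literals as precondition and a positive integer cost written in binary. Its effects are unconditional sets of literals. The states of the problem are those reachable from $s_0$, and every non-goal state has an applicable action.

Throughout, $p\in(0,1/3]$ is a fixed rational. In a *$p$-problem* each action is of one of two kinds:

- *deterministic*, with a single effect, which counts as nominal;
- *stochastic*, with a *nominal* effect of probability $1-p$ and a *surprising* effect of probability $p$.

A problem has *nominal horizon* $H$ if, from every state and for every choice of actions, nominal outcomes reach the goal within $H$ steps. It has *horizon* $H$ if this holds for all outcomes. A problem with a finite nominal horizon is a stochastic shortest-path problem, and its optimal cost function $V^*$ is finite.

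Value functions are zero on goal states. We write

$$Q_V(s,a)=\mathrm{cost}(a)+\sum_{s'}P_a(s'|s)V(s'),\qquad R_V(s)=\Bigl|V(s)-\min_a Q_V(s,a)\Bigr|.$$

The greedy policy $\pi_V$ minimizes $Q_V(s,\cdot)$. Our results hold for any fixed order of breaking ties.

### 2.2 Path Consistency

The *nominal path* of $V$ starts in $s_0$ and follows the nominal outcomes of $\pi_V$ to the goal. We call $V$ **$\epsilon$-path-consistent** if

1. $0\le V\le V^*$, and
2. $R_V(s)\le\epsilon$ at every non-goal state $s$ of its nominal path.

On the plausibility scale of Bonet and Geffner, nominal outcomes have measure $0$ and surprising outcomes have measure $\lfloor\log_2((1-p)/p)\rfloor\ge1$. The states of measure $0$ under $\pi_V$ are thus the states of the nominal path. Bellman updates preserve admissibility. Hence, for every $i\ge0$ and every non-negative admissible heuristic, the function that HDP(i) is specified to return is $\epsilon$-path-consistent. The same holds for the first planning phase of the replanning variant HDP(i,j).

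We study the following task, which asks for much less than such a function.

> **PATH-ACTION.** Given a $p$-problem and a bound on its nominal horizon, written in unary, output $\pi_V(s_0)$ for some $\epsilon$-path-consistent $V$.

The algorithm may choose $V$, does not have to output it, and does not have to keep it monotonic.

## 3 Claims

Fix a language $\mathcal L\in\mathrm{EXP}$ and a word $w$. "Polynomial" means polynomial in $|w|$. We treat two cases together: case (a) is general, and in case (b) $\mathcal L\in\mathrm{PSPACE}$. This section builds a *base model* whose states make claims about the computation on $w$.

### 3.1 Polynomials

The following encoding is a variant of those of Shen [1992] and Trevisan and Vadhan [2007]. We write $x[j\leftarrow\rho]$ for the vector $x$ with coordinate $j$ replaced by $\rho$. The field $\mathbb F=\mathrm{GF}(2^k)$ can be constructed deterministically in time polynomial in $k$ [Shoup, 1990]. We identify its elements with $k$-bit strings.

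**Lemma 1 (Encoding).** *From $w$ one can compute in polynomial time integers $m,d,L$ and a point $x^*\in\{0,1\}^m$, with $m$, $d$ and $\log L$ polynomially bounded, such that for every $k$ there are polynomials $f_0,\dots,f_L:\mathbb F^m\to\mathbb F$ with these properties:*

1. *Each $f_t$ has degree at most $d$ in each variable.*
2. *For $t\ge1$, $\ f_t(x)=F_t\bigl(x,\,f_{t-1}(x[j_t\leftarrow0]),\,f_{t-1}(x[j_t\leftarrow1])\bigr)$.*
3. *The function $f_0$, and the index $j_t$ and function $F_t$ for a given $t$, can be evaluated in time polynomial in $|w|$ and $k$.*
4. *$f_L(x^*)$ is $1$ if $w\in\mathcal L$ and $0$ otherwise.*

*In case (b), $L$ itself is polynomially bounded.*

*Proof.* A *linearization* of variable $j$ is the step $F(x,y_0,y_1)=(1-x_j)y_0+x_jy_1$. It preserves the values on $\{0,1\}^m$, makes the degree in $x_j$ at most one, and raises no other degree. So $m$ linearizations make a polynomial multilinear.

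*Case (a).* The computation tableau on $w$ gives a circuit with $2^r$ gates, $r$ polynomial, in which each gate is a constant or the NAND of two earlier gates. The description of a gate is computable from its number and $w$ in polynomial time [Papadimitriou, 1994].

We evaluate this circuit in a memory whose cells are indexed by $\{0,1\}^m$, where $m=r+1$, and are initially zero. Cell $(0,g)$ will hold gate $g$, and the cells $(1,\cdot)$ are scratch space. An *operation* $(a,j,\varphi)$ overwrites cell $a$ with a Boolean function $\varphi$ of the cells $a[j\leftarrow0]$ and $a[j\leftarrow1]$. In particular, an operation can copy a bit between adjacent cells.

To evaluate a gate $g$ with inputs $g'$ and $g''$, copy cell $(0,g')$ through scratch cells into $(0,g)$. Then copy $(0,g'')$ through scratch cells into $(1,g)$, and overwrite $(0,g)$ with the NAND of $(0,g)$ and $(1,g)$. This takes at most $2r+4$ operations, and a constant gate takes one. Pad with identity operations so that each gate takes exactly $2r+4$.

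Let $f_0=0$. When the current polynomial is the multilinear extension of the memory, simulate $(a,j,\varphi)$ by the step

$$F(x,y_0,y_1)=(1-x_j)y_0+x_jy_1+\chi_a(x)\bigl(\tilde\varphi(y_0,y_1)-y_{a_j}\bigr).$$

Here $\chi_a$ and $\tilde\varphi$ are the multilinear extensions of the indicator of $a$ and of $\varphi$. The result has degree at most $d=3$ in each variable and agrees with the new memory on $\{0,1\}^m$. Follow it by $m$ linearizations. Let $x^*$ be the cell of the output gate.

*Case (b).* Reduce $w$ to a quantified Boolean formula with a 3-CNF matrix on $m$ variables. Let $f_0$ be the product of the usual clause polynomials, and let $d\ge3$ bound the number of literal occurrences. Linearize all variables. Then process the quantifiers from the inside out, using $F=y_0y_1$ for $\forall x_j$ and $F=y_0+y_1-y_0y_1$ for $\exists x_j$, and linearize all variables after each one. Take $x^*=0$. ∎

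### 3.2 The Base Model

We describe the model as a program. As in [Bylander, 1994], a Turing machine with a polynomial tape is encoded so that its configurations are states and its steps are unit-cost actions. We allow two further kinds of step:

- A *choice* offers two deterministic actions, which produce the bits $0$ and $1$.
- A *flip* offers one stochastic action, which produces $0$ nominally and $1$ by surprise.

The model has a *penalty state* $Z$, from which a deterministic chain of total cost $B$ leads to the goal. The chain is one action in case (a) and $B$ unit-cost actions in case (b). The program has two kinds of entry point, for $0\le t\le L$, $x\in\mathbb F^m$ and $v\in\mathbb F$.

**Claim $C(t,x,v)$.** If $t=0$, go to the goal when $v=f_0(x)$ and to $Z$ otherwise. If $t\ge1$:

1. Choose the coefficients of a univariate polynomial $q$ of degree at most $d$.
2. If $F_t(x,q(0),q(1))\ne v$, go to $Z$.
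3. Make $k$ flips to obtain $\rho\in\mathbb F$.
4. If $\rho=0$, go to the goal. Otherwise go to $C(t-1,\,x[j_t\leftarrow\rho],\,q(\rho))$.

**Dispute $D_t$.** Choose $x$, $v$ and $v'$. If $v=v'$, go to $Z$. Otherwise make one flip, and go to $C(t,x,v)$ on $0$ and to $C(t,x,v')$ on $1$.

The machine erases its workspace and resets its head before entering a claim or $Z$. Each of these is therefore a single state, however it is reached. The *base states* are those reachable from claims and disputes.

A *block* is a run from a claim or dispute to the next claim, $Z$, or goal. Let $N$ bound the number of steps in a block. It is polynomial in $|w|$ and $k$, and does not depend on $B$.

Let $\sigma\ge1$ be an integer constant, to be fixed later. Take the least positive $k$ satisfying the first condition below, and then define $B$:

$$\delta:=(d+1)(1-p)^k\le\frac{p}{4(L+1)},\qquad B:=\left\lceil\frac{4(L+1)(k+3)N\sigma}{p}\right\rceil. \tag{1}$$

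Then $k$, $N$ and $\log B$ are polynomial, and in case (b) so is $B$. We write $E_b=C(L,x^*,b)$ for $b\in\{0,1\}$, and $b^*=f_L(x^*)$.

**Lemma 2 (Base values).** *Every base state has $V^*\le2B$, and $V^*(E_{b^*})\le(L+1)N$. From any base state, nominal outcomes reach the goal or the penalty chain within $2N$ steps, and arbitrary outcomes do so within $(L+2)N$ steps.*

*Proof.* A run meets at most $L+2$ blocks, so it costs at most $(L+2)N+B\le2B$. If all outcomes are nominal, the run finishes its current block and at most one more claim block, because in that block the flips can only produce $\rho=0$.

At a true claim $C(t,x,f_t(x))$ with $t\ge1$, choose $q(\rho)=f_{t-1}(x[j_t\leftarrow\rho])$. By Lemma 1 this passes step 2 and leads to the goal or to another true claim. From $E_{b^*}$ this policy avoids $Z$ and uses at most $L+1$ blocks. ∎

## 4 Auditing

Let $W\ge0$ be any function on base states that is zero on goals. We call $Z$ *faulty* if $|W(Z)-B|>\sigma$. We call a non-goal base state $s$ outside the penalty chain *faulty* if

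$$\Bigl|W(s)-\min_a\sum_{s'}P_a(s'|s)W(s')\Bigr|>\sigma .$$

To *inspect* a state is to test whether it is faulty. This takes a constant number of queries to $W$.

Two claims that give different values to the same $f_t(x)$ cannot both be true. If $W$ makes both $E_0$ and $E_1$ look cheap, it must be faulty somewhere. We need to find such a place with polynomially many queries, although there may be exponentially many levels. The disputes make this possible. The single number $W(D_t)$ summarizes all pairs of conflicting claims at level $t$, so we can bisect on $t$.

Put
$$\Delta=(k+3)N\sigma+\delta B,\qquad \theta_t=pB-(t+1)\Delta .$$
By (1), $(L+1)\Delta\le pB/2$, so $\theta_L\ge pB/2$. The procedure is shown in Algorithm 1, and its three subroutines are defined in the proof below.

```
AUDIT(W)
  // The first faulty state inspected is returned at once.
  inspect Z
  if W(D_L) ≥ θ_L then
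      LINK(E_0, E_1)
      return PASS
  if W(D_0) < θ_0 then t := 0
  else bisect to find t with W(D_{t-1}) ≥ θ_{t-1} and W(D_t) < θ_t
  (y, y') := OPEN(t)        // finds a fault if t = 0
  LINK(DESCEND(y, y'))      // finds a fault if none was found before
```
**Algorithm 1:** AUDIT.

**Lemma 3 (Audit).** *For every such $W$ with rational values of polynomial length, AUDIT runs in polynomial time and returns either a faulty state or PASS. If it returns PASS, then*
$$\max\{W(E_0),W(E_1)\}\ge4(L+1)N\sigma .$$

*Proof.* We follow the procedure for as long as no inspected state is faulty. At an inspected state $s\neq Z$ we then have

$$W(s)\le\sum_{s'}P_a(s'|s)W(s')+\sigma\quad\text{for every action }a, \tag{2}$$
$$W(s)\ge\sum_{s'}P_a(s'|s)W(s')-\sigma\quad\text{for a minimizing action }a. \tag{3}$$

Write $\mu(y,y')=(1-p)W(y)+pW(y')$. A *conflict at level $t$* is a pair $\bigl(C(t,x,v),C(t,x,v')\bigr)$ with $v\ne v'$.

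**LINK** takes a conflict $(y,y')$ at level $t$. It walks through the block of $D_t$ with the choices that lead to this conflict. It follows both outcomes of the flip and inspects the states on the way. By (2),

$$W(D_t)\le\mu(y,y')+N\sigma. \tag{4}$$

Thus PASS implies $\mu(E_0,E_1)\ge pB/2-N\sigma\ge pB/4\ge4(L+1)N\sigma$, as claimed.

It remains to show that a fault is found in polynomial time when $W(D_L)<\theta_L$. The bisection keeps a lower index satisfying $W(D_t)\ge\theta_t$ and an upper index violating it. It therefore takes $O(\log L)$ queries and needs no monotonicity in $t$.

**OPEN** takes a level $t$ with $W(D_t)<\theta_t$. It follows minimizing actions through the block of $D_t$, on both outcomes of the flip. It continues in the same way through each of the two claim blocks until it reaches the first flip, $Z$, or the goal. It inspects the states on the way and returns the two states $y,y'$ reached. If the dispute block itself ends in $Z$, we set $y=y'=Z$. By (3),

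$$\mu(y,y')\le W(D_t)+2N\sigma. \tag{5}$$

The right side is less than $pB-\Delta+2N\sigma\le pB-\sigma\le pW(Z)$. Since $W\ge0$ and $1-p\ge p$, neither $y$ nor $y'$ is $Z$. In particular, the two claims form a conflict.

For $t=0$ this is impossible, as one of the two claims is false and leads to $Z$. So in that case a fault has been found. For $t\ge1$, both claims have passed step 2, with polynomials $q$ and $q'$. As $v\ne v'$, we have $q\ne q'$.

**DESCEND** takes this pair. Call $\rho\in\mathbb F$ *bad* if $\rho=0$ or $q(\rho)=q'(\rho)$. At most $d+1$ elements are bad. Each string of $k$ flips has probability at most $(1-p)^k$, so the bad elements have total probability at most $\delta$.

For a bit string $u$ with $|u|<k$, let $y_u$ be the flip state reached from $y$ after the outcomes $u$. For $|u|=k$, let $y_u$ be the state at which the block ends. Define $y'_u$ from $y'$ in the same way.

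DESCEND keeps a set $K$ of known bad elements, initially empty, and uses the potential
$$\Phi(u)=\mu(y_u,y'_u)+B\cdot\Pr[\rho\in K\mid\rho\text{ begins with }u].$$
This is computable in polynomial time. At a string $u$ with $|u|<k$, the subroutine inspects $y_u$, $y'_u$, and the deterministic steps from them to $y_{u0},y_{u1},y'_{u0},y'_{u1}$. By (3),
$$\Phi(u)\ge(1-p)\Phi(u0)+p\,\Phi(u1)-N\sigma .$$
It starts from the empty string and repeatedly moves to the child with the smaller potential. By (5), it reaches a string $\rho$ of length $k$ with

$$\Phi(\rho)\le W(D_t)+(k+2)N\sigma+\delta B<\theta_{t-1}-N\sigma. \tag{6}$$

In particular $\Phi(\rho)<B$, so $\rho\notin K$. If $\rho$ is bad, it is added to $K$ and the descent is repeated. After at most $d+2$ descents $\rho$ is not bad, and DESCEND returns $(y_\rho,y'_\rho)$.

This pair is a conflict at level $t-1$, and by (6) it satisfies $\mu(y_\rho,y'_\rho)<\theta_{t-1}-N\sigma$. If the last call to LINK found no fault, (4) would give $W(D_{t-1})<\theta_{t-1}$, contrary to the choice of $t$. Hence a fault is found. ∎

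## 5 Hardness

We now make the nominal path of a value function run AUDIT on that same function.

### 5.1 The Controller

Let $X$ be the variables of the base model, other than the goal variable. We add a set $Y$ of new variables for a *controller*, which is a second Turing machine with deterministic unit-cost steps. One variable of $Y$ enables the controller's actions and disables those of the base model. A base state is identified with its extension in which all of $Y$ is false.

The controller can write a base state $s$ into $X$, one variable at a time. A single effect that clears $Y$ then produces exactly the state $s$. Besides its ordinary steps, the controller has three instructions.

- **STOP** goes to the goal at unit cost.
- **JUMP$(s)$**, with $s$ written in $X$, clears $Y$ deterministically at unit cost.
- **TEST$(s,c)$**, with $s$ written in $X$ and an integer $c\in[0,2B]$ in a register, offers the two unit-cost actions below.

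| Action | Surprising outcome | Nominal outcome |
|---|---|---|
| LOW | clear $Y$, giving the base state $s$ | record "low", clear the register, start a delay |
| HIGH | the goal | record "high", keep the register, start a delay |

A *delay* has one applicable action in each state. It first empties the register by deterministic actions whose total cost equals the register's content. In case (a) the register is binary, and the lowest set bit, say bit $j$, is cleared at cost $2^j$. In case (b) the register is unary and these actions have unit cost.

The delay then executes $\ell$ consecutive unit-cost stochastic actions, each with the goal as its surprising outcome. Their expected cost is $\alpha=\sum_{j<\ell}(1-p)^j\le1/p$. If all their outcomes are nominal, the controller resumes with the recorded answer.

Let $\lambda=(1-p)/p$, $\eta=3/p$ and $\sigma=\lceil2\eta\rceil+2$. The controller runs AUDIT. When $W(s)$ is requested for the first time at a non-goal state, it proceeds as follows:

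1. Set $lo=0$ and $hi=2B$.
2. While $hi>lo+1$, execute TEST$(s,c)$ with $c=\lfloor(lo+hi)/2\rfloor$. Set $hi=c$ on "low" and $lo=c$ on "high".
3. Store $W(s)=\lambda\cdot lo$ for this and all later requests.

If AUDIT returns a faulty state $s$, the controller executes JUMP$(s)$. If it returns PASS, the controller executes STOP.

Any sequence of answers agrees with some function $W\geq 0$. By Lemma 3, the controller therefore executes at most $T$ steps and instructions under every policy, where $T$ is polynomial and independent of $\ell$. It only tests and jumps to base states.

Each instruction has expected cost at most $2B+1/p+1$, and the base model is entered at most once. So every controller state has
$$V^*\le\Lambda:=T(2B+1/p+1)+2B .$$
We take the least $\ell$ with $(1-p)^\ell\Lambda\le1$, which is polynomial.

Finally, the initial state $s_0$ has two unit-cost actions $a_0$ and $a_1$. The surprising outcome of $a_b$ is $E_b$. Both actions have the same nominal outcome, the initial configuration of the controller.

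This completes a $p$-problem $M_w$, computable from $w$ in polynomial time. Delays and the penalty chain have polynomially many steps. By Lemma 2, $M_w$ thus has a polynomial nominal horizon $H$. In case (b) all costs are $1$, and $H$ can be taken to bound the horizon as well.

### 5.2 Reading Values Along the Path

**Lemma 4 (Reading).** *Let $V$ be $(1/H)$-path-consistent for $M_w$. Every estimate computed on the nominal path of $V$ satisfies $|W(s)-V(s)|\le\eta$.*

*Proof.* Let $e$ be the first state of a delay whose register holds $r$. Admissibility and the choice of $\ell$ give

$$V(e)\le V^*(e)\le r+\alpha+1. \tag{7}$$

If $e$ lies on the nominal path, so does the whole delay. The residuals on the path sum to at most $1$. Unrolling the Bellman equations along the delay and using $V\ge0$, we get

$$V(e)\ge r+\alpha-1. \tag{8}$$

Consider a TEST$(s,c)$ on the path, and let $e_{\rm low}$ and $e_{\rm high}$ be its nominal outcomes. Their registers hold $0$ and $c$. The $Q$-values of LOW and HIGH are, respectively,
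$$1+pV(s)+(1-p)V(e_{\rm low})\qquad\text{and}\qquad1+(1-p)V(e_{\rm high}).$$
Apply (8) to the outcome of the greedy action and (7) to the other. This gives
$$\text{"low"}\ \Rightarrow\ V(s)\le\lambda(c+2),\qquad\text{"high"}\ \Rightarrow\ V(s)\ge\lambda(c-2).$$

Initially $0\le V(s)\le2B$ by Lemma 2, and $\lambda\ge2$. The bisection therefore maintains $\lambda(lo-2)\le V(s)\le\lambda(hi+2)$. It ends with $hi=lo+1$, so $|W(s)-V(s)|\le3\lambda\le\eta$. ∎

**Theorem 1 (Hardness).** *Fix rationals $p\in(0,1/3]$ and $\epsilon>0$.*

*(a) For every $\mathcal L\in\mathrm{EXP}$ there is a polynomial-time map from words $w$ to $p$-problems with polynomial nominal horizon and costs in binary, with the following property. Every $\epsilon$-path-consistent $V$ has $\pi_V(s_0)=a_1$ if $w\in\mathcal L$, and $\pi_V(s_0)=a_0$ otherwise.*

*(b) If $\mathcal L\in\mathrm{PSPACE}$, the problems can moreover be given a polynomial horizon and one common, polynomially bounded cost for all actions.*

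*Proof.* First let $V$ be $(1/H)$-path-consistent for $M_w$. Its nominal path enters the controller and runs AUDIT.

Suppose AUDIT returns a faulty state $s$. The controller jumps to $s$, so $s$ is on the nominal path. There are two possibilities.

- If $s=Z$, the whole penalty chain is on the path, so $|V(Z)-B|\le1$. By Lemma 4, $|W(Z)-B|\le1+\eta\le\sigma$.
- If $s\ne Z$, its actions have unit cost and $R_V(s)\le1$. By Lemma 4, $\bigl|W(s)-\min_a\sum_{s'}P_a(s'|s)W(s')\bigr|\le2+2\eta\le\sigma$.

In both cases $s$ is not faulty, a contradiction. So AUDIT returns PASS, having read $E_0$ and $E_1$ in its call to LINK. Lemmas 2, 3 and 4 give
$$\max_bV(E_b)\ge4(L+1)N\sigma-\eta>(L+1)N\ge V(E_{b^*}).$$
Hence $V(E_{b^*})<V(E_{1-b^*})$. Since
$$Q_V(s_0,a_0)-Q_V(s_0,a_1)=p\bigl(V(E_0)-V(E_1)\bigr),$$
the unique greedy action in $s_0$ is $a_{b^*}$.

For the given $\epsilon$, multiply all costs by $\lceil\epsilon H\rceil$. If $V$ is $\epsilon$-path-consistent for the scaled problem, then $V/\lceil\epsilon H\rceil$ is $(1/H)$-path-consistent for $M_w$ and has the same greedy policy. ∎

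**Corollary 1 (Complexity).** *For fixed rationals $p\in(0,1/3]$ and $\epsilon>0$:*

1. *PATH-ACTION is EXP-hard and solvable in exponential time. When the unary bound applies to the horizon, it is PSPACE-hard and solvable in polynomial space.*
2. *There is a $\gamma>0$ such that no deterministic algorithm solves PATH-ACTION in time $O(2^{n^\gamma})$ on inputs of size $n$.*
3. *Unless $\mathrm{PSPACE}=\mathrm{EXP}$, no algorithm solves it in polynomial space, even with an oracle for classical planning that accepts queries of polynomial size.*

*Proof.* The hardness claims are Theorem 1. For the upper bounds, note that $V^*$ is path-consistent. It can be computed by linear programming over the explicit state space. Under a unary horizon it can be computed by depth-first recursion in polynomial space.

For item 2, the time hierarchy theorem gives an $\mathcal L\in\mathrm{EXP}$ that is not decidable in time $O(2^{|w|})$. If the reduction for $\mathcal L$ has output size at most $|w|^c$ for large $|w|$, take $\gamma=1/c$. Item 3 follows because classical planning is in PSPACE [Bylander, 1994]. ∎

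By Section 2.2, these lower bounds apply, for every $i$, to any algorithm that meets the specification of HDP(i).

## 6 Approximation

Heuristic search is often accelerated by inflating the heuristic or loosening the tolerance. With unit costs, $V=0$ is $\epsilon$-path-consistent for $\epsilon\ge1$, and the task is trivial. We show that it is hard for every smaller $\epsilon$, even with inflated values. For this result we let the surprise probability depend on the action.

**Theorem 2 (Robustness).** *Fix rationals $p\in(0,1/3]$ and $\epsilon\in(0,1)$, and an integer $\omega\ge1$. For every $\mathcal L\in\mathrm{PSPACE}$ there is a polynomial-time map from words $w$ to problems with unit costs and polynomial horizon, in which each action has at most one surprising outcome, of probability at most $p$, with the following property. If $0\le V\le\omega V^*$ and $R_V\le\epsilon$ on the nominal path of $V$, then $\pi_V(s_0)=a_1$ exactly when $w\in\mathcal L$.*

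*Proof.* We use case (b) of the construction, but read values relative to $z=V(Z)$. Define the constants
$$\Gamma=\omega(1/p+1),\qquad \xi=\frac{p(1-\epsilon)}{4\omega},\qquad \beta=\left\lceil\frac1{(1-\epsilon)\xi}\right\rceil,\qquad J=2\omega\beta,\qquad \eta=\frac{\Gamma J\beta}{p}+1 .$$
Choose an integer constant $\sigma\ge\omega\beta+2\beta+2\eta$. Since $B\ge\sigma$, we can take $\sigma$ large enough that

$$\omega+\Gamma<\tfrac34p(1-\epsilon)B\qquad\text{and}\qquad2\Gamma\le(1-\epsilon)\xi B. \tag{9}$$

The bound $T$ and the delay length $\ell$ are defined as before, now for the controller described below. In place of (7), a delay with register $r$ satisfies $V(e)\le\omega r+\Gamma$.

*Fixing the scale.* The controller first executes TEST$(Z,c_0)$ with $c_0=\lceil\xi B\rceil$. On "low" it executes JUMP$(Z)$.

If LOW were greedy, we would have $pz\le\omega c_0+\Gamma<p(1-\epsilon)B$ by (9). But the penalty chain would then be on the path. Each of its $B$ steps contributes at least $1-\epsilon$, so $z\ge(1-\epsilon)B$, a contradiction.

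So HIGH is greedy. Its delay is on the path, which gives $V(e_{\rm high})\ge(1-\epsilon)c_0$. By (9) and $\lambda\ge2$,
$$z\ge\lambda\bigl((1-\epsilon)c_0-\Gamma\bigr)\ge(1-\epsilon)\xi B\ge B/\beta .$$
Put $V'=(B/z)V$. Then $V'(Z)=B$, and $V'\le\beta\omega V^*\le JB$ on base states.

*Reading $V'$.* For an integer $1\le c\le JB$, a new instruction COMPARE$(s,c)$ offers two unit-cost actions:

- LOW has surprising outcome $s$, with probability $p/J$.
- HIGH has surprising outcome $Z$, with probability $pc/(JB)$.

Each nominal outcome records the answer and starts a delay with an empty register. Since $B$ is polynomial, we can include a separate HIGH action for each $c$.

Each nominal outcome contributes between $0$ and $\Gamma$ to its $Q$-value. Comparing the two $Q$-values and multiplying by $JB/(pz)\le J\beta/p$ gives
$$\text{"low"}\ \Rightarrow\ V'(s)\le c+\Gamma J\beta/p,\qquad\text{"high"}\ \Rightarrow\ V'(s)\ge c-\Gamma J\beta/p .$$
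Bisection on $[0,JB]$, with $W(s)=lo$, thus yields $|W(s)-V'(s)|\le\eta$. The controller runs AUDIT with these estimates, and then jumps or stops as before.

*Conclusion.* The state $Z$ is not faulty, since $V'(Z)=B$. If the controller jumps to another state $s$, then $s$ is on the path, and
$$\Bigl|V'(s)-\min_a\sum_{s'}P_a(s'|s)V'(s')\Bigr|\le\beta(1+\epsilon)\le2\beta .$$
As $2\beta+2\eta\le\sigma$, this state is not faulty either. So AUDIT returns PASS, and
$$\max_bV'(E_b)\ge4(L+1)N\sigma-\eta>\omega\beta(L+1)N\ge V'(E_{b^*}).$$
The greedy action in $s_0$ is again $a_{b^*}$. ∎

## 7 Recording Surprises

In both proofs, the state whose value is read through a surprising outcome is the same state that JUMP reaches nominally. This identification is easy to remove.

Given a $p$-problem $M$, let $M^+$ have one more variable. It is initially false, is set by every surprising effect, and appears in no precondition. The states of $M^+$ are pairs $(s,j)$ with $j\in\{0,1\}$, and $V^*(s,j)=V^*(s)$. The new variable is thus irrelevant to optimal planning.

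It is the simplest form of the fault counters of Jensen *et al.* [2004], Domshlak [2013], and Pineda and Zilberstein [2014]. The next statement is a direct consequence of their idea, and we include it for the contrast with Theorem 1.

**Theorem 3 (One bit).** *Let $M$ be a $p$-problem with nominal horizon $H$, given in unary. Let $h$ be a non-negative, integer-valued, admissible heuristic computable in polynomial time, such as $h=0$. Then $M^+$ has a $0$-path-consistent value function that can be evaluated at any state in polynomial time with an NP oracle.*

*Proof.* Write $s_a$ and $s'_a$ for the nominal and surprising outcomes of $a$ in $s$. Let $p_a\in\{0,p\}$ be its surprise probability. Define $U=0$ on goals, and elsewhere
$$U(s)=\min_a\bigl[\mathrm{cost}(a)+(1-p_a)U(s_a)+p_ah(s'_a)\bigr],$$
where the last term is absent for deterministic actions. The recursion ends within $H$ steps, and $0\le U\le V^*$ by induction.

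Set $V(s,0)=U(s)$ and $V(s,1)=h(s)$. This function is admissible and has residual zero at every non-goal state $(s,0)$. The nominal path never sets the new variable, so $V$ is $0$-path-consistent.

The number $U(s)$ is a minimum over action sequences of length at most $H$. The value of each sequence is computable in polynomial time and is a multiple of $\nu^{-H}$, where $\nu$ is the denominator of $p$. So $U(s)$ can be found exactly by binary search with an NP oracle. ∎

## 8 Related Work

The task studied here comes from [Bonet and Geffner, 2003]. We know of no earlier lower bound for it beyond what it inherits from deterministic planning, which for short plans is NP-hardness.

Littman [1997] proved that probabilistic propositional planning is EXP-complete, and PSPACE-complete for polynomial horizons. Condon *et al.* [1997] used interactive proofs to show that the values of several stochastic problems are PSPACE-hard to approximate. These results concern the optimal value. They do not apply to path-consistent functions, which in general may be far from $V^*$ and may prescribe poor actions. Conversely, $V^*$ is path-consistent, so Theorem 1 includes the hardness of finding an optimal action as a special case.

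Other ways of keeping solutions small do lower the complexity. Restricting plans to polynomial size gives problems within PSPACE [Littman *et al.*, 1998]. Bounding the number of faults gives a fragment that compiles into classical planning [Domshlak, 2013]. HDP(i) resembles these restrictions, but it stores one value per state and not one per state and fault count. Theorems 1 and 3 show how much this difference matters.

Our algebraic tools are borrowed. The claim protocol follows Lund *et al.* [1992], Shamir [1992] and Shen [1992], and the self-reducible sequence of polynomials follows Trevisan and Vadhan [2007]. Public-coin verification of long computations in small space appears in [Goldwasser *et al.*, 2008]. Locating an error by bisecting a dispute over an encoded computation is an idea from refereed games [Feige and Kilian, 1997]. What we add is a deterministic audit that consults only one untrusted value function, through the dispute states, and a way to make that function's own greedy path carry out the audit.

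## 9 Summary

We have determined the worst-case complexity of the consistency condition behind HDP(i) for propositional problems. Consistency along a single plausible path of polynomial length is EXP-hard to achieve with binary costs, and PSPACE-hard under a polynomial horizon with uniform costs. These bounds match those for optimal planning. With action-dependent surprise probabilities, the PSPACE bound also holds for unit costs, every fixed $\epsilon<1$, and every constant inflation factor.

These are worst-case results and are compatible with the savings observed on racetracks. The nominal paths in our constructions have very small total probability, so the proofs do not cover envelopes defined by a cutoff on trajectory probability. For envelopes defined by plausibility, a guarantee comparable to that of classical planning requires changing the specification. For HDP(0), recording whether a surprise has occurred is enough.
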